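# Minimax Bounds for Scale Mixture Models with Mellin Transform Separated from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the distribution function of $Y>0$ from $n$ observations of $Y\eta$. The law of $\eta>0$ is known, and its Mellin–Stieltjes transform has modulus at least $c$ on a line $\operatorname{Re}z=u\le1$. The moments of order $2(u-1)$ of $Y$ and $\eta$ are assumed bounded, which is no restriction for $u=1$. For smooth laws of $Y$, the squared risk is known to be $O(1/(c^2n))$. We show that without smoothness, for small $c$ and in the worst case over mixing laws, the minimax risk is of order $\min\{1,1/(c^4n)\}$, up to a factor $\log^4(1/c)$. If $u<1$ and the modulus of the transform of $Y$ has integral at most $L$ along $\operatorname{Re}z=2u-1$, where $c^{-4}\le L\le e^{1/c}$, the exact worst-case order is $\min\{1,\log^2L/(c^2n)\}$. The lower bounds come from explicit finitely supported mixing laws. The main technical result bounds matrix elements of products of rotations by percolation probabilities.

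## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from the scale mixture model
$$X=Y\eta,$$
where $Y$ and $\eta$ are independent and positive. Denote the distribution functions of $X,Y,\eta$ by $F_{\rm mix},F,G$. The function $G$ is known, and the goal is to estimate $F(x)$ at a point $x>0$. The Mellin–Stieltjes transform $\mathcal M[F](z)=\mathbb E[Y^{z-1}]$ satisfies $\mathcal M[F_{\rm mix}]=\mathcal M[F]\,\mathcal M[G]$.

Belomestny, Morozova and Panov (2022) estimate $F$ by inverting this identity along a line $\operatorname{Re}z=u<1$. They measure accuracy by
$$\mathcal R^*(\widehat F;u,x)=x^{2(u-1)}\,\mathbb E\big[(\widehat F(x)-F(x))^2\big].$$
Their setting allows discrete mixing laws, for which it is natural to assume that
$$\mathcal M[G](u)<\infty,\qquad |\mathcal M[G](u+\mathrm iv)|\ge c>0\quad\text{for all }v\in\mathbb R. \tag{1}$$
Under (1) they obtain the rate $1/n$. The argument uses Lipschitz continuity of $F$ and integrability of $\mathcal M[F]$ along two lines, in particular
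$$\int_{\mathbb R}|\mathcal M[F](2u-1+\mathrm iv)|\,dv\le L. \tag{2}$$
The resulting variance term is of order $L/(c^2n)$. The power of $n$ cannot be improved, so we ask how the risk really depends on $L$ and $c$, and what remains when $L=\infty$.

Most of the literature imposes smoothness on $F$. For the multiplicative model, see Belomestny and Goldenshluger (2020) and Brenner Miguel and Phandoidaen (2022). For distribution functions in the additive model, see Hall and Lahiri (2008) and Dattner et al. (2011). Arbitrary $F$ are treated by Kaiser (2025), who derives inversion formulas, and by Mynbaev et al. (2026). In the latter paper the variance bound diverges as the regularisation is removed, and the bias bound involves the modulus of continuity of $F$. These bounds therefore give no rate uniformly in $F$.

One might try to convolve the empirical distribution with an inverse measure of the mixing law. However, a measure whose transform is separated from zero need not be invertible (Wiener and Pitt, 1938). For small $c$, even an existing inverse has no total variation bound in terms of $c$; see Nikolski (1999) and, for recent work, Ohrysko (2026).

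We show that dropping smoothness squares the constant: in the worst case, and up to logarithms of $1/c$, the factor $c^{-2}$ becomes $c^{-4}$. Under (1) and a moment condition, an unbiased estimator attains this bound for every $F$. For certain finitely supported $G$, no estimator does better, apart from the logarithms. For $u<1$ and $L\ge c^{-4}$, we also find the dependence on $L$. It is $\log^2L$ rather than $L$, and it saturates when $\log L$ is about $1/c$.

Section 2 defines the estimator, and Section 3 presents the inequalities that control it. The upper and lower bounds are stated in Section 4 and compared in Section 5. Section 6 constructs the unfavourable mixing laws. The proofs are in Appendix A.

**Notation.** The letter $C$ denotes absolute constants, which may change from line to line. For a finite signed measure $\sigma$ on $\mathbb R$, we write $\|\sigma\|$ for its total variation norm, $\check\sigma$ for its reflection, and $\hat\sigma(v)=\int e^{\mathrm ivz}\sigma(dz)$. Distribution functions are right-continuous. Throughout, $u\le1$ and $\gamma=1-u$.

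## 2 Estimation procedure

For a probability measure $\mu$ on $\mathbb R$ and $s\ge0$, define the signed measure
$$\rho_s=\sum_{k\ge0}\frac{(-1)^ks^{2k+1}}{(2k+1)!}\,\check\mu*(\mu*\check\mu)^{*k},\qquad\text{so that}\quad\hat\rho_s=\overline{\hat\mu}\,\frac{\sin(s|\hat\mu|)}{|\hat\mu|}. \tag{3}$$

Fix a real even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Write $\chi(r)=\int_0^\infty a(s)\cos(sr)\,ds$ and put $b(s)=\int_s^\infty a(t)\,dt$. The function $b$ decays faster than any power, and integration by parts gives $\int_0^\infty b(s)\sin(sr)\,ds=(1-\chi(r))/r$. Hence
$$\int_0^\infty b(\beta s)\sin(sr)\,ds=\frac1r,\qquad r\ge\beta>0. \tag{4}$$
This leads to the following inversion formula.

**Lemma 2.1.** *Let $\mu$ be a probability measure with $|\hat\mu|\ge\beta>0$ on $\mathbb R$. Then the integral*
$$g(z)=\int_0^\infty b(\beta s)\,\rho_s((-\infty,z])\,ds$$
*converges absolutely, $\sup|g|\le C\beta^{-2}\log^2(e/\beta)$, and*
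$$\int g(z-y)\,\mu(dy)=\mathbb I\{z\ge0\}\qquad\text{for every }z\in\mathbb R. \tag{5}$$

*Proof.* See Appendix A.3. ∎

Assume (1), put $M=\mathcal M[G](u)$, and take
$$\mu(B)=M^{-1}\,\mathbb E\big[\eta^{-\gamma}\,\mathbb I\{\log\eta\in B\}\big].$$
Since $\hat\mu(v)=\mathcal M[G](u+\mathrm iv)/M$, the lemma applies with $\beta=c/M$. We define
$$\widetilde F(x)=\frac1n\sum_{i=1}^n\Big(\frac x{X_i}\Big)^{\gamma}k\Big(\log\frac x{X_i}\Big),\qquad k(z)=\frac1M\Big(g(z)-\gamma\int_0^\infty e^{-\gamma y}g(z-y)\,dy\Big), \tag{6}$$
where the last term is omitted if $\gamma=0$.

*Remark 2.2.* For $u<1$, the Fourier transform of $k$ is $1/((\gamma-\mathrm iv)\mathcal M[G](u+\mathrm iv))$; see Appendix A.4. Thus the estimator of Belomestny et al. (2022) is (6) with $k$ replaced by a Fejér mean of $k$. Fejér means do not increase the supremum norm. The bound (7) below therefore also holds for the variance part of their risk, at every truncation level.

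## 3 A percolation inequality for products of rotations

Lemma 2.1 rests on the following estimate, which requires nothing of $\mu$.

**Lemma 3.1.** *For every probability measure $\mu$ on $\mathbb R$ and every $s\ge0$,*
$$\sup_{x\in\mathbb R}|\rho_s((-\infty,x])|\le C(1+s)\log^2(e+s).$$

*Proof.* See Appendix A.2. ∎

The series (3) alone gives the exponential bound $\sinh s$. The inequality $|\hat\rho_s|\le1$ controls the contribution of each dyadic range of distances from $x$, but there are infinitely many ranges. We therefore represent $\rho_s$ through a product of about $s^2$ small rotations, each built from one point sampled from $\mu$. This leaves $O(s^2\log s)$ ranges, which would give a risk of about $1/(c^6n)$. The next lemma shows that only the ranges reached by a random subsample of about $s\log s$ points need to be counted.

A family of sets is *increasing* if it is closed under taking supersets. A *$p$-random subset* contains each element independently with probability $p$.

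**Lemma 3.2.** *Let $\iota_1,\dots,\iota_m$ be measure-preserving involutions without fixed points of a $\sigma$-finite measure space $\Omega$. For $0<w\le1$, define unitary operators on $L^2(\Omega)$ by*
$$J_i\psi=\psi\circ\iota_i,\qquad U_i=\frac{I+\mathrm iwJ_i}{\sqrt{1+w^2}}.$$
*For $S=\{i_1<\dots<i_l\}$ put $J_S=J_{i_l}\cdots J_{i_1}$. Let $f,f'\ge0$ be unit vectors, and let $\mathcal U$ be an increasing family of subsets of $\{1,\dots,m\}$ that contains every $S$ with $\langle J_Sf,f'\rangle\ne0$. Then*
$$|\langle U_m\cdots U_1f,f'\rangle|\le2\,\mathbb P\{W\in\mathcal U\},$$
*where $W$ is a $p$-random subset, $p=\min\{1,2C_0w\log(m+2)\}$, and $C_0$ is an absolute constant.*

*Proof.* See Appendix A.1. ∎

*Remark 3.3.* Several ingredients come from other fields. Writing an inverse as an integral of unitary evolutions is a device used by Childs et al. (2017). Replacing an evolution by a random product of small rotations is the idea of Campbell (2019). The positive operators in the proof of Lemma 3.2 describe a Markov chain whose marginals are the squared moduli of the evolving vector; such chains go back to Bell (1986), see also Aaronson (2005). Our observation is that the set of jump times of this chain has a spread distribution, in the sense of (12) below. The threshold theorems of Frankston et al. (2021) and Park and Pham (2024) then apply.

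## 4 Main results

Let $\mathcal G_c$ be the class of $G$ satisfying (1) and $\mathcal M[G](2u-1)\le2$. For $L\in(0,\infty]$, let $\mathcal F_L$ be the class of $F$ satisfying (2) and $\mathcal M[F](2u-1)\le2$. Condition (2) is void for $L=\infty$, and both moment conditions are void for $u=1$.

**Theorem 4.1.** *Let $u\le1$.*

*(i) Assume (1) and $\mathcal M[F_{\rm mix}](2u-1)<\infty$. Then, for all $n\ge1$ and $x>0$, the estimator (6) is unbiased and*
$$\mathcal R^*(\widetilde F;u,x)\le C\,\frac{M^2\log^4(eM/c)}{c^4n}\,\mathcal M[F_{\rm mix}](2u-1). \tag{7}$$

*(ii) If $u<1$, $G\in\mathcal G_c$ and $F\in\mathcal F_L$ with $L<\infty$, then also*
$$\mathcal R^*(\widetilde F;u,x)\le\frac{1+\operatorname{arsinh}^2(L/\gamma)}{c^2n}.$$

*Proof.* See Appendix A.4. ∎

The estimator does not depend on $L$ and has no bandwidth. Part (ii) follows from a routine splitting of frequencies, while part (i) needs the results of Section 3. The next theorem shows how far either part can be improved.

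**Theorem 4.2.** *For each $u\le1$ there is $c_u\in(0,1/40]$ with the following property. For all $0<c\le c_u$ and $L\in[c^{-4},\infty]$, there is a finitely supported $G\in\mathcal G_c$ such that, for every $n\ge1$,*
$$\inf_{\widehat F}\sup_{F\in\mathcal F_L}\mathcal R^*(\widehat F;u,1)\ge\frac1C\min\Big\{1,\ \frac{\log^2L}{c^2n},\ \frac1{c^4n}\Big\}.$$
*The infimum is over all estimators. The bound remains true if $F$ is required to have an infinitely differentiable density supported in $[1/2,2]$.*

*Proof.* See Appendix A.6. ∎

## 5 Convergence rates

Consider the worst-case minimax risk
$$\mathcal R_n(c,L)=\sup_{G\in\mathcal G_c}\ \sup_{x>0}\ \inf_{\widehat F}\ \sup_{F\in\mathcal F_L}\mathcal R^*(\widehat F;u,x).$$
On these classes $M\le\sqrt2$ and $\mathcal M[F_{\rm mix}](2u-1)\le4$. Moreover, the estimator $\widehat F=0$ has risk $x^{-2\gamma}F(x)^2\le\mathbb E[Y^{-2\gamma}]\le2$. Theorems 4.1 and 4.2 thus give the following.

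**Corollary 5.1.** *Let $0<c\le c_u$ and $n\ge1$. The implied constants below depend only on $u$.*

*(i) If $u<1$ and $c^{-4}\le L\le e^{1/c}$, then*
$$\mathcal R_n(c,L)\asymp\min\Big\{1,\frac{\log^2L}{c^2n}\Big\}.$$

*(ii) If $u\le1$ and $e^{1/c}\le L\le\infty$, then*
$$\min\Big\{1,\frac1{c^4n}\Big\}\lesssim\mathcal R_n(c,L)\lesssim\min\Big\{1,\frac{\log^4(1/c)}{c^4n}\Big\}.$$

We make three comments on the scope of this result.

**1.** We do not know whether any power of $\log(1/c)$ is needed in (ii). We also make no claim of sharpness for $L<c^{-4}$.

**2.** The corollary describes what (1) guarantees by itself, and particular mixing laws can be much easier. If the measure $\mu$ of Section 2 has an atom of mass $p>1/2$, a Neumann series solves (5) with $\sup|g|\le1/(2p-1)$. This is the situation in the general argument of Section 6 of Belomestny et al. (2022).

**3.** The half-line in $F(x)=\mathbb P\{Y\le x\}$ cannot be replaced by an arbitrary set, even for fixed $c$. The next statement is a statistical form of the classical Wiener–Pitt obstruction.

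**Proposition 5.2.** *For all $u\le1$ and $n\ge1$, there are a finitely supported $G\in\mathcal G_{1/3}$ and a finite set $B$ such that every estimator of $\mathbb P\{Y\in B\}$ has mean squared error at least $1/10$ for some $F\in\mathcal F_\infty$.*

*Proof.* See Appendix A.7. ∎

## 6 The unfavourable mixing laws

We first work on $\mathbb Z$. Let $0<c\le1/40$, and let $N$ be an integer with $1\le N\le e^{1/(40c)}$. Put
$$H=\sum_{1\le|j|\le N}\frac{\delta_j}{j},\qquad A=\|H\|+2.$$
The coefficients of $H$ are those used in Fejér's example of a divergent Fourier series. Since $2\log N\le\|H\|\le2(1+\log N)$, we have
$$\|H\|\le\frac1{10c},\qquad A\ge2\log(N+1). \tag{8}$$

The measure $H$ has mass of order $\log N$ on a half-line, whereas $\|H*H\|$ stays bounded. So convolution with $c(H+2\delta_0)$ reduces $H-2\delta_0$ to a measure of norm $O(c)$. But $c(H+2\delta_0)$ is not positive. We repair this by adding a positive measure whose transform nearly vanishes on half of the frequencies.

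Let $\kappa_\infty$ be the probability measure on $\mathbb Z$ with $\hat\kappa_\infty(v)=(1-2|v|/\pi)_+$ for $|v|\le\pi$, that is,
$$\kappa_\infty\{0\}=\frac14,\qquad\kappa_\infty\{j\}=\frac{4\sin^2(\pi j/4)}{\pi^2j^2}\quad(j\ne0).$$
Put $\phi_\infty\{j\}=(-1)^j\kappa_\infty\{j\}$ and $R=\lceil c^{-2}\rceil$. In each of $\kappa_\infty$ and $\phi_\infty$, move the mass outside $[-R,R]$ to the origin, and then apply the map $j\mapsto(N+1)j$. Call the resulting measures $\kappa$ and $\phi$, and define
$$\mu_*=c\,(H+2\delta_0)+\frac{1-2c}2\,\kappa*\Big(\delta_0+\frac{|H|}{\|H\|}\Big),\qquad\sigma=\phi*(H-2\delta_0). \tag{9}$$

**Lemma 6.1.** *The measure $\mu_*$ is a probability measure with $\mu_*\{0\}\ge1/10$ and $\operatorname{Re}\hat\mu_*\ge2c$. Moreover,*
$$\sigma(\mathbb Z)=0,\qquad\|\sigma\|\le A,\qquad\sigma((0,\infty))\ge\frac A{10},\qquad\|\mu_**\sigma\|\le27c.$$

*Proof.* See Appendix A.5. ∎

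The mixing law in Theorem 4.2 is that of $e^{\varepsilon\zeta}$, where $\zeta\sim\mu_*$ and $\varepsilon$ is small.

*Remark 6.2.* If $g$ solves (5) for $\mu_*$, then $\sigma((-\infty,0])=\int g(-y)\,(\mu_**\sigma)(dy)$. Hence $\sup|g|\ge A/(270c)$, which is of order $c^{-2}$ for the largest admissible $N$. The power $\beta^{-2}$ in Lemma 2.1 is therefore optimal.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

We use Theorem 1.1 of Park and Pham (2024) in the following form. A family $\mathcal V$ *covers* $\mathcal U$ if each member of $\mathcal U$ contains a member of $\mathcal V$.

> There is an absolute constant $C_0\ge1$ such that the following holds. Let $\mathcal U$ be a nonempty increasing family of nonempty subsets of a finite set, whose minimal members have at most $m$ elements. Let $0<q<1$, and suppose that $\sum_{V\in\mathcal V}q^{|V|}>1/2$ for every cover $\mathcal V$ of $\mathcal U$. Then a $\min\{1,C_0q\log(m+2)\}$-random subset belongs to $\mathcal U$ with probability at least $1/2$.

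**1. One rotation.** Fix $i$, drop it from the notation, and let $\psi\in L^2(\Omega)$. We construct an operator $P=D+O$ with
$$\|P\|\le1,\qquad P|\psi|=|U\psi|. \tag{10}$$
Here $D$ is multiplication by a function with values in $[0,1]$, and $O$ is $J$ followed by multiplication by a function with values in $[0,2w]$.

The operator $U$ acts by a unitary $2\times2$ matrix on each pair $\{\omega,\iota\omega\}$. Let $(y_1,y_2)$ and $(z_1,z_2)$ be the values of $|\psi|$ and $|U\psi|$ on such a pair, so that $y_1^2+y_2^2=z_1^2+z_2^2$. If $y=z$, let $P$ be the identity on this pair. Otherwise label the two points so that $y_1>z_1$ and $z_2>y_2$, and let $P$ act by
$$Q=\begin{pmatrix}z_1/y_1&0\\[2pt] \dfrac{y_1^2-z_1^2}{y_1z_2}&y_2/z_2\end{pmatrix}.$$
Direct calculation gives $Qy=z$ and $Q^\top z=y$. So one singular value of $Q$ is $1$, and the other is $\det Q\le1$.

To bound the off-diagonal entry, normalise $|y|=|z|=1$, which leaves $Q$ unchanged. On the pair, $\langle J\psi,\psi\rangle_{\mathbb C^2}$ is real. Therefore
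$$y_1z_1+y_2z_2\ge|\langle U\psi,\psi\rangle_{\mathbb C^2}|\ge(1+w^2)^{-1/2},$$
and $(y_1z_2-y_2z_1)^2=1-(y_1z_1+y_2z_2)^2\le w^2$. It follows that
$$y_1^2-z_1^2=(y_1z_2-y_2z_1)(y_1z_2+y_2z_1)\le2w\,y_1z_2.$$
The entries of $Q$ are measurable in $\omega$. Since $\iota$ preserves the measure, an operator that contracts each pair is a contraction of $L^2(\Omega)$. This proves (10).

**2. A positive measure on subsets.** Let $P_i=D_i+O_i$ be given by step 1 for $U_i$ and $\psi=U_{i-1}\cdots U_1f$. Then $P_m\cdots P_1f=|U_m\cdots U_1f|$. Hence
$$|\langle U_m\cdots U_1f,f'\rangle|\le\theta:=\langle P_m\cdots P_1f,f'\rangle=\sum_S\nu(S), \tag{11}$$
where $\nu(S)$ is the term of the expansion with $O_i$ for $i\in S$ and $D_i$ for $i\notin S$.

By positivity, $0\le\nu(S)\le(2w)^{|S|}\langle J_Sf,f'\rangle$, so $\nu$ is carried by $\mathcal U$. Summing over $S\supset V$ restores the factor $P_i$ at every $i\notin V$. Since $\|P_i\|\le1$ and $\|O_i\|\le2w$,
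$$\sum_{S\supset V}\nu(S)\le(2w)^{|V|}\qquad\text{for every }V. \tag{12}$$
In particular, $\theta\le1$.

**3. Application of the threshold theorem.** We show that $\theta\le2\mathbb P\{W\in\mathcal U\}$. We may assume that $\theta>0$, $\emptyset\notin\mathcal U$ and $p<1$, since otherwise this is immediate. Put $r=\lfloor1/\theta\rfloor$, so that $1/2<r\theta\le1$.

Take $r$ disjoint copies of $\{1,\dots,m\}$. Let $\mathcal U'$ consist of the subsets of their union whose trace on some copy lies in $\mathcal U$. Its minimal members have at most $m$ elements.

The sum $\nu'$ of the $r$ copies of $\nu$ is carried by $\mathcal U'$ and has mass $r\theta\le1$. It still satisfies (12), because a nonempty $V$ lies in at most one copy. So every cover $\mathcal V$ of $\mathcal U'$ satisfies $\sum_{V\in\mathcal V}(2w)^{|V|}\ge r\theta>1/2$. The Park–Pham theorem and the union bound give
$$\tfrac12\le r\,\mathbb P\{W\in\mathcal U\}\le\theta^{-1}\mathbb P\{W\in\mathcal U\}.$$
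Together with (11), this proves the lemma. ∎

### A.2 Proof of Lemma 3.1

Fix reals $a_1,\dots,a_m$ and $w\in(0,1]$. For $S=\{i_1<\dots<i_l\}$ put $a_S=-a_{i_1}+a_{i_2}-\dots+(-1)^la_{i_l}$, and let
$$\rho=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}w^{|S|}\delta_{a_S},\qquad\tilde\rho=(1+w^2)^{-m/2}\rho.$$
In steps 1–3 we prove that, for all $x\in\mathbb R$,
$$|\tilde\rho((-\infty,x])|\le C(1+mw)\log^2(m+2). \tag{13}$$

**1. Tents as matrix elements.** Let $\Omega=\mathbb R\times\{0,1\}$, with Lebesgue measure on each line, and put
$$\iota_i(z,0)=(z-a_i,1),\qquad\iota_i(z,1)=(z+a_i,0).$$
For $h>0$ and $z_0\in\mathbb R$, let $f$ and $f'$ be $h^{-1/2}$ times the indicators of $[0,h]\times\{0\}$ and $[z_0,z_0+h]\times\{1\}$. Write $\Lambda(t)=(1-|t|)_+$.

Then $\langle J_Sf,f'\rangle$ vanishes for even $|S|$ and equals $\Lambda((a_S-z_0)/h)$ for odd $|S|$. Expanding the product gives
$$\langle U_m\cdots U_1f,f'\rangle=\mathrm i\int\Lambda\Big(\frac{z-z_0}h\Big)\,\tilde\rho(dz). \tag{14}$$
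Taking $z_0=x$ and $h$ small, we obtain $|\tilde\rho\{x\}|\le1$.

**2. Dyadic decomposition.** We have
$$\mathbb I\{z<x\}=\sum_{j\in\mathbb Z}\Big[\Lambda\Big(\frac{x-z}{2^j}-2\Big)+\frac12\Lambda\Big(\frac{x-z}{2^j}-3\Big)\Big].$$
Indeed, as a function of $x-z$, the $j$-th bracket is the piecewise linear hat with values $0,1,0$ at $2^j,2^{j+1},2^{j+2}$.

Let $\mathcal U_j$ be the family of sets that contain some $S$ with $2^j<x-a_S<2^{j+2}$. By (14), Lemma 3.2 applies with $\mathcal U=\mathcal U_j$ to both tents in the $j$-th bracket. Hence
$$|\tilde\rho((-\infty,x))|\le3\sum_j\mathbb P\{W\in\mathcal U_j\}=3\,\mathbb E\,\#\{j:W\in\mathcal U_j\}. \tag{15}$$

**3. Counting the ranges.** This step is a version of a lemma of Goemans (see Radzik, 1992). Fix $W$. Suppose that $W\in\mathcal U_j$ for $q$ indices $j_1>\dots>j_q$ in one residue class modulo $3$. Choose corresponding sets $S_l\subset W$ and put $y_l=x-a_{S_l}$.

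Then $0<y_{l+1}<y_l/2$, so the $2^q$ subset sums of $y_1,\dots,y_q$ are distinct. Each is a combination of $x$ and the $a_i$, $i\in W$, with integer coefficients in $[-q,q]$. Therefore $2^q\le(2q+1)^{|W|+1}$, which gives $q\le C(|W|+1)\log(|W|+2)$.

So the right-hand side of (15) is at most $C(1+mp)\log(m+2)$. Since $p\le2C_0w\log(m+2)$, the bound (13) follows.

**4. Averaging.** For $s\le1$, use $\|\rho_s\|\le\sinh1$. For $s>1$, put $w=1/s$, let the $a_i$ be i.i.d. with law $\mu$, and let $m$ be an independent Poisson variable with mean $s^2$.

If $|S|=2k+1$, then $a_S$ has law $\check\mu*(\mu*\check\mu)^{*k}$. Also $w^l\,\mathbb E\binom ml=s^l/l!$. Hence $\mathbb E\rho=\rho_s$, with absolute convergence. Since $\mathbb E(1+w^2)^m=e$, the bound (13) and the Cauchy–Schwarz inequality yield
$$|\rho_s((-\infty,x])|\le C\Big(\mathbb E\big[(1+m/s)^2\log^4(m+2)\big]\Big)^{1/2}\le Cs\log^2(e+s).$$
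The last step uses $\log(m+2)\le\log(s^2+2)+m/s^2$ and the fact that each moment of $m/s^2$ is bounded uniformly in $s>1$. ∎

### A.3 Proof of Lemma 2.1

By Lemma 3.1 and the rapid decay of $b$,
$$\int_0^\infty|b(\beta s)|\sup_z|\rho_s((-\infty,z])|\,ds\le C\beta^{-2}\log^2(e/\beta).$$
This gives absolute convergence and the bound on $g$. By dominated convergence, both $g$ and $\mu*g$ are right-continuous and tend to $0$ at $-\infty$.

Let $\varphi\in C_c^\infty(\mathbb R)$. Fubini's theorem, (3) and (4) give
$$
\begin{aligned}
-\int(\mu*g)(z)\,\varphi'(z)\,dz&=\int_0^\infty b(\beta s)\int\varphi\,d(\mu*\rho_s)\,ds\\
&=\frac1{2\pi}\int\hat\varphi(-v)\,|\hat\mu(v)|\int_0^\infty b(\beta s)\sin(s|\hat\mu(v)|)\,ds\,dv=\varphi(0).
\end{aligned}
$$
Thus $\mu*g-\mathbb I_{[0,\infty)}$ is constant almost everywhere. By right-continuity it is constant everywhere, and the limit at $-\infty$ shows that the constant is $0$. ∎

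### A.4 Proof of Theorem 4.1

(i) Put $e_\gamma(z)=e^{-\gamma z}\mathbb I\{z\ge0\}$. By (5) and (6), for every $z$,
$$\mathbb E\big[\eta^{-\gamma}k(z-\log\eta)\big]=M\,(\mu*k)(z)=e_\gamma(z). \tag{16}$$
Hence the conditional mean of $(x/X)^\gamma k(\log(x/X))$ given $Y$ is $\mathbb I\{Y\le x\}$, and $\widetilde F(x)$ is unbiased. Consequently,
$$\mathcal R^*(\widetilde F;u,x)\le\frac1n\,\mathbb E\big[X^{-2\gamma}k^2(\log(x/X))\big]. \tag{17}$$
Lemma 2.1 gives $\sup|k|\le2M^{-1}\sup|g|\le CMc^{-2}\log^2(eM/c)$. Since $\mathbb E[X^{-2\gamma}]=\mathcal M[F_{\rm mix}](2u-1)$, we obtain (7).

(ii) We have $k=M^{-1}\int_0^\infty b(\beta s)\,\rho_s*e_\gamma\,ds$ and $\|\rho_s*e_\gamma\|_2\le\|e_\gamma\|_2$. Therefore $k\in L^2(\mathbb R)$, and (16) gives
$$\hat k(v)=\frac1{(\gamma-\mathrm iv)\,\mathcal M[G](u+\mathrm iv)}.$$
Write $k=k_1+k_2$, where $\hat k_1=\hat k\,\mathbb I_{[-L,L]}$. Then
$$\sup|k_1|\le\frac{\operatorname{arsinh}(L/\gamma)}{\pi c},\qquad\|k_2\|_2^2\le\frac1{\pi c^2L}.$$

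The measure $B\mapsto\mathbb E[X^{-2\gamma}\mathbb I\{\log X\in B\}]$ has mass at most $4$. Its Fourier transform $\mathcal M[F_{\rm mix}](2u-1+\mathrm iv)$ has $L^1$-norm at most $2L$, so the measure has a density bounded by $L/\pi$. The expectation in (17) is thus at most
$$8\sup|k_1|^2+\frac{2L}\pi\|k_2\|_2^2\le\frac{8\operatorname{arsinh}^2(L/\gamma)+2}{\pi^2c^2},$$
which proves (ii). ∎

### A.5 Proof of Lemma 6.1

**1. The bound $\|H*H\|\le22$.** The measure $H*H$ is symmetric, and $|(H*H)\{0\}|\le\pi^2/3$. The identity $\frac1{j(l-j)}=\frac1l\big(\frac1j+\frac1{l-j}\big)$ gives
$$(H*H)\{l\}=\begin{cases}\displaystyle\frac2l\sum_{j=N-l+1}^N\frac1j-\frac2{l^2},&1\le l\le N,\\[8pt] \displaystyle\frac2l\sum_{j=l-N}^N\frac1j,&N<l\le2N.\end{cases}$$
In the first line $j+l>N$, so $\frac1{jl}\le\frac1N\big(\frac1j+\frac1l\big)$. Each $l$ occurs with $l$ values of $j$, and each $j$ with $j$ values of $l$. So the absolute values in the first line sum to at most $4+\pi^2/3$.

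The second line sums to at most $\frac2N\sum_{j=1}^Nj\cdot\frac1j=2$. Altogether, $\|H*H\|\le12+\pi^2<22$.

**2. The measures $\kappa$ and $\phi$.** Since $\hat\phi_\infty(v)=\hat\kappa_\infty(v+\pi)$, we have $\kappa_\infty*\phi_\infty=0$ and $\phi_\infty(\mathbb Z)=0$. The mass of $\kappa_\infty$ outside $[-R,R]$ is at most $8/(\pi^2R)<c^2$. So the truncation changes each measure by at most $2c^2$ in norm. It preserves symmetry and total mass, and it does not increase the norm. Also, moving mass to the origin can only increase $\hat\kappa_\infty$. Hence
$$\hat\kappa\ge0,\quad\kappa\{0\}\ge\tfrac14,\quad\|\phi\|\le1,\quad\phi(\mathbb Z)=0,\quad\phi\{0\}\ge\tfrac15,\quad\|\kappa*\phi\|\le4c^2.$$

**3. The measure $\mu_*$.** By (8), the second term of $\mu_*$ in (9) dominates
$$\frac{1-2c}8\big(\delta_0+10c|H|\big)\ge\frac{\delta_0}{10}+c|H|.$$
So $\mu_*\ge0$ and $\mu_*\{0\}\ge1/10$. Its mass is $1$, because $H(\mathbb Z)=0$. The transform $\hat H$ is purely imaginary, and the second term has a nonnegative transform. Therefore $\operatorname{Re}\hat\mu_*\ge2c$.

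**4. The measure $\sigma$.** Clearly $\sigma(\mathbb Z)=0$ and $\|\sigma\|\le A$. A translate of $H$ by a nonzero multiple of $N+1$ has mass $0$ and lies strictly on one side of the origin. Also $\phi((0,\infty))=-\phi\{0\}/2$. Hence
$$\sigma((0,\infty))=\phi\{0\}\,(\|H\|/2+1)\ge A/10.$$
Finally, $cA\le1/10+2c\le3/20$, so
$$\|\mu_**\sigma\|\le c\,\|H*H-4\delta_0\|+\|\kappa*\phi\|\,A\le26c+4c^2A\le27c.\qquad∎$$

### A.6 Proof of Theorem 4.2

We use Le Cam's two-point bound. Suppose that two parameter values differ by $\Delta$, and that the corresponding laws of the sample are at total variation distance $d\in[0,1]$. Then every estimator has mean squared error at least
$$\Delta^2(1-d)/4 \tag{18}$$
under one of the two laws.

Take $N=\lfloor\min\{L^{1/8},e^{1/(40c)}\}\rfloor$ in Section 6. By (8),
$$A\ge\min\Big\{\frac{\log L}4,\frac1{20c}\Big\}. \tag{19}$$

**1. Two laws on $\mathbb Z$.** Put $\tau=\mu_**\sigma$. It is nonzero, since $\hat\mu_*$ has no zeros. Define
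$$\pi_0=\frac12\Big(\frac{|\sigma|}{\|\sigma\|}+\frac{|\tau|}{\|\tau\|}\Big),\qquad\pi_1=\pi_0+t\sigma,\qquad t=\min\Big\{\frac1{2A},\frac1{121c\sqrt n}\Big\}.$$
By Lemma 6.1, both are probability measures, and $\mu_**\pi_0\ge\pi_0/10\ge|\tau|/(20\|\tau\|)$. Therefore
$$\chi^2(\mu_**\pi_1,\mu_**\pi_0)\le20t^2\|\tau\|^2\le20\cdot27^2c^2t^2\le\frac1n.$$
The $n$-fold products thus have $\chi^2$-divergence at most $e-1$. Their total variation distance is at most $\sqrt{e-1}/2<2/3$.

**2. Passage to the scale mixture.** Put $N'=(R+1)(N+1)$. The measure $\mu_*$ is supported in $[-N',N']$, and $\pi_0,\pi_1$ are supported in $[-2N',2N']$. Let $\zeta\sim\mu_*$ and $\xi\sim\pi_i$. Let $V$ have a fixed density in $C_c^\infty(0,1)$, and take the three variables independent. Set
$$\eta=e^{\varepsilon\zeta},\qquad Y=e^{\varepsilon(\xi-V)},\qquad\varepsilon=\frac c{6(1+\gamma)N'}.$$
Denote their distribution functions by $G$ and $F_i$. Note that $G$ does not depend on $n$.

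Both $|\log\eta|$ and $|\log Y|$ are at most $c/(2+2\gamma)$. So the moment conditions hold, and $F_i$ has a smooth density supported in $[1/2,2]$. Also $|\eta^{-\gamma}-1|\le c$, which gives
$$|\mathcal M[G](u+\mathrm iv)|\ge|\hat\mu_*(\varepsilon v)|-c\ge c.$$
Thus $G\in\mathcal G_c$.

It remains to check (2) when $L<\infty$. Since $2\gamma\varepsilon\le1$, two integrations by parts give
$$|\mathcal M[F_i](2u-1+\mathrm iv)|\le2\,\big|\mathbb E\,e^{(2\gamma-\mathrm iv)\varepsilon V}\big|\le\frac C{1+\varepsilon^2v^2}.$$
The integral in (2) is therefore at most
$$C/\varepsilon\le C(1+\gamma)c^{-3}N\le C(1+\gamma)L^{7/8}.$$
As $L^{1/8}\ge c^{-1/2}$, this does not exceed $L$ when $c_u$ is small enough. Hence $F_0,F_1\in\mathcal F_L$.

**3. Conclusion.** Since $\{Y\le1\}=\{\xi\le0\}$, we have $|F_1(1)-F_0(1)|\ge tA/10$. The observation $X$ is a function of $\xi+\zeta$ and the independent variable $V$. By step 1, the two laws of the sample are at distance at most $2/3$. Now (18) gives the lower bound
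$$\frac{(tA)^2}{1200}\ge\frac1C\min\Big\{1,\frac{A^2}{c^2n}\Big\},$$
and (19) completes the proof. ∎

### A.7 Proof of Proposition 5.2

Take $m$ rationally independent reals. Let $\nu$ be the law of the difference of two independent uniform draws from them, and put $\mu=(\delta_0+\nu)/2$. Then $\hat\mu\ge1/2$. For
$$\pi_0=\frac1n\sum_{j=0}^{n-1}\nu^{*2j},\qquad\pi_1=\nu*\pi_0,$$
we have $\mu*(\pi_0-\pi_1)=(\delta_0-\nu^{*2n})/(2n)$. So samples of size $n$ from $\mu*\pi_0$ and $\mu*\pi_1$ are at total variation distance at most $1/2$.

Let $B_j$ be the set of signed sums of $2j$ distinct ones among the $m$ reals. These finite sets are disjoint, and $\nu^{*j}(B_j)\to1$ as $m\to\infty$. For large $m$, the set $B'=\bigcup_{j<n}B_{2j}$ therefore satisfies $\pi_0(B')-\pi_1(B')\ge0.9$.

Let $G$, $F_i$ and $B$ be the images of $\mu$, $\pi_i$ and $B'$ under $z\mapsto e^{\varepsilon z}$. For small $\varepsilon$ we have $G\in\mathcal G_{1/3}$ and $F_i\in\mathcal F_\infty$, as in Appendix A.6. By (18), the error is at least $0.81/8>1/10$. ∎
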